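\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\eps{\varepsilon}\def\T{{\mathsf T}}
\def\xb{{\bm x}}\def\yb{{\bm y}}\def\zb{{\bm z}}\def\ub{{\bm u}}\def\vb{{\bm v}}
\def\ab{{\bm a}}\def\cb{{\bm c}}\def\eb{{\bm e}}\def\fb{{\bm f}}\def\gb{{\bm g}}\def\ib{{\bm\iota}}
\def\tb{{\bm\theta}}\def\Ab{{\bm A}}\def\Hb{{\bm H}}\def\D{{\mathsf D}}
\newcommand{\rms}[1]{\mathsf{rms}\left[#1\right]}

\title{The Cost of Online Deep Equilibrium Learning:\\Matching Upper and Lower Bounds for Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Deep equilibrium (DEQ) learning trains an image prior through the fixed point of a reconstruction algorithm. Online DEQ methods subsample the measurements to make this cheaper, but it has not been known how much can be saved. We answer this question for Regularization by Denoising with a least-squares data term. Suppose that $p$ training images share one measurement operator with $b$ blocks of squared norm at most $\lambda$. Suppose also that the prior is a smooth contraction and that reconstruction errors and data misfits are bounded, with fixed constants. Up to logarithmic factors, the worst-case number of block evaluations needed to reach an $\eps$-stationary point of the training loss is
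\[
\sqrt{\lambda\min\{b,\lambda\}}\;\eps^{-2}\min\big\{p\sqrt B,\ \sqrt p\,B^{3/4},\ \sqrt B/\eps\big\},\qquad B=\min\{\max\{1,b/\lambda\},\eps^{-2}\}.
\]
A new multilevel method attains this bound, and its number of evaluations of the prior is also optimal up to logarithms. The lower bound, for $p\ge2$ and $\lambda\ge8$ in unrestricted dimension, allows unlimited memory and free evaluations of the prior. It applies to linear-span algorithms with exact evaluations. It also applies to all randomized algorithms with a bounded number of bounded queries, when evaluations carry an arbitrarily small error.
\end{abstract}

\section{Introduction}

Plug-and-Play Priors~\cite{pnp} and Regularization by Denoising (RED)~\cite{red} define a reconstruction as an equilibrium between a physical model and a learned prior. Deep equilibrium (DEQ) learning~\cite{deq,gilton} trains the prior by differentiating this equilibrium. Each gradient requires two fixed-point computations per image, and each of them passes repeatedly over all $b$ measurement blocks.

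Liu, Xu, Gan, Shoushtari and Kamilov~\cite{oder} proposed Online Deep Equilibrium RED (ODER), which uses a random minibatch of $w$ blocks in both computations. Their bound on the squared gradient norm has a floor of order $w^{-1/2}$. To certify a gradient norm of $\eps$, it requires $w\sim\eps^{-4}$ and about $\eps^{-8}$ block evaluations in total. Their experiments show clear savings over batch training, which raises the question of what the best possible saving is.

We determine the optimal cost jointly in the number of images $p$, the number of blocks $b$, the conditioning $\lambda$ and the accuracy $\eps$. The setting is a linear inverse problem with one operator shared by all images and a smooth contractive prior. Table~\ref{tab} lists the result. The lower bounds hold for linear-span algorithms, and Theorem~\ref{thm3} extends them to general algorithms with slightly inexact evaluations.

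\begin{table}[h]
\centering
\caption{Optimal worst-case number of block evaluations under Assumptions~\ref{as1}--\ref{as3}, up to logarithms.}\label{tab}
\begin{tabular}{lll}
\toprule
Blocks & Images & Cost\\\midrule
$b\le\lambda$ & any $p$ & $\sqrt{\lambda b}\,\min\{\sqrt p,1/\eps\}\,\eps^{-2}$\\
$\lambda\le b\le\lambda\eps^{-2}$ & $p\le\sqrt{b/\lambda}$ & $p\sqrt{\lambda b}\,\eps^{-2}$\\
 & $\sqrt{b/\lambda}\le p\le\eps^{-2}\sqrt{\lambda/b}$ & $\sqrt p\,\lambda^{1/4}b^{3/4}\,\eps^{-2}$\\
 & $p\ge\eps^{-2}\sqrt{\lambda/b}$ & $\sqrt{\lambda b}\,\eps^{-3}$\\
$b\ge\lambda\eps^{-2}$ & any $p$ & $\lambda\min\{p,1/\eps\}\,\eps^{-3}$\\\midrule
batch processing & any $p$ & $b\sqrt\lambda\,\min\{\sqrt p,1/\eps\}\,\eps^{-2}$\\\bottomrule
\end{tabular}
\end{table}

For fixed $\lambda$, an ordinary sum of $pb$ smooth terms costs $\sqrt{pb}\,\eps^{-2}$ at high accuracy and never more than $\eps^{-3}$ under bounded variance~\cite{spider}. Equilibrium learning is therefore polynomially harder, and our lower bound identifies two reasons. First, training images can be used up: no small set of them provides descent directions for long, however accurately they are reconstructed. Second, a shared operator cannot be exploited by applying it to mixtures of images.

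The proofs are given in the supplement. The paper is theoretical and reports no experiments.

\section{Background}

\textbf{RED and DEQ.} Image $j\in\{1,\dots,p\}$ has a label $\xb_j^*\in\R^n$ and measurements $\yb_{j1},\dots,\yb_{jb}$. Put
\[
g_{ji}(\xb)=\tfrac12\|\yb_{ji}-\Ab_i\xb\|^2,\qquad g_j=\frac1b\sum_{i=1}^b g_{ji},\qquad \Hb=\frac1b\sum_{i=1}^b\Ab_i^\T\Ab_i .
\]
We rescale the data term so that the regularization parameter of RED is one. For a prior $\D_\tb$ with $\tb\in\R^d$, the reconstruction $\bar\xb_j(\tb)$ and the training loss are defined by
\begin{equation}\label{eq:red}
\nabla g_j(\bar\xb_j)+\bar\xb_j=\D_\tb(\bar\xb_j),\qquad \ell=\frac1p\sum_{j=1}^p\ell_j,\qquad\ell_j(\tb)=\tfrac12\|\bar\xb_j(\tb)-\xb_j^*\|^2 .
\end{equation}
Implicit differentiation gives
\begin{equation}\label{eq:adj}
\nabla\ell_j(\tb)=\nabla_\tb\D_\tb(\bar\xb_j)^\T\bar\zb_j,\qquad \Hb\bar\zb_j+\bar\zb_j=\nabla_\xb\D_\tb(\bar\xb_j)^\T\bar\zb_j+\bar\xb_j-\xb_j^* .
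\end{equation}
Training starts at $\tb^0=\bm0$. A point is \emph{$\eps$-stationary} if $\|\nabla\ell(\tb)\|\le\eps$.

\medskip\noindent\textbf{Cost model.} A \emph{measurement call} returns $\nabla g_{ji}(\xb)$ or $\Ab_i^\T\Ab_i\xb$. A \emph{prior call} at $(\tb,\xb,\zb)$ returns $\D_\tb(\xb)$, $\nabla_\xb\D_\tb(\xb)^\T\zb$ and $\nabla_\tb\D_\tb(\xb)^\T\zb$. The labels are free.

In a \emph{span algorithm}, every queried $\tb$, and the output, is a linear combination of earlier answers in $\R^d$. Every queried $\xb$ or $\zb$ is a linear combination of labels and earlier answers in $\R^n$. Indices and coefficients may be chosen in any way, and vectors belonging to different images may be mixed. This class includes ODER trained by SGD, warm starts, variance reduction, and Nesterov and Anderson acceleration.

\medskip\noindent\textbf{Known upper bounds.} Problem~\eqref{eq:red} is a bilevel problem with $p$ lower levels. For fixed $\lambda$ and comparable smoothness, multilevel Monte Carlo gives $\tilde O(\eps^{-4})$~\cite{csbo}, and tracking every lower level gives $O(p\eps^{-3})$~\cite{bsvrb}. For compositional finite sums, tracking gives $O(p\sqrt b\,\eps^{-2})$~\cite{msvr}. SPIDER~\cite{spider} with batch solves gives $\tilde O(b\min\{\sqrt p,1/\eps\}\eps^{-2})$. At $p=b=\eps^{-4/3}$, all four bounds equal $\eps^{-4}$, whereas Table~\ref{tab} gives $\eps^{-11/3}$. The faster compositional rates of~\cite{debias} require higher-order smoothness, which neither~\cite{oder} nor this paper assumes.

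\medskip\noindent\textbf{Known lower bounds.} Single-level problems give $\Omega(\eps^{-3})$ for expectations~\cite{arjevani} and $\Omega(\sqrt p\,\eps^{-2})$ for finite sums. The latter was recently established for individually smooth terms by Peng, Tang and Jia~\cite{peng}. With one lower level and fixed conditioning, square-root dependence on the total number of terms is optimal~\cite{srba,sicbo}. For a single strongly convex finite sum, the cost is $\tilde\Theta(b+\sqrt{b\lambda})$~\cite{lan,woodworth,katyusha}. These results do not describe how the costs of images, blocks and conditioning combine.

\section{Multilevel Online Deep Equilibrium Method}

Our method, M-ODER, writes the gradient as a sum of corrections on dyadic time scales. A correction that is refreshed every $2^k$ steps has size $2^k\eps$. It needs about $4^k$ images, but they only have to be reconstructed to accuracy $2^k\eps$, because the finer corrections cancel the resulting bias. The method thus ties the accuracy levels of multilevel Monte Carlo~\cite{giles,csbo} to the time scales of nested variance reduction~\cite{spider,snvrg}.

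Define
\begin{equation}\label{eq:par}
\bar b=\max\{1,b/\lambda\},\qquad B=\min\{\bar b,\eps^{-2}\},\qquad m=\min\{\sqrt p\,B^{1/4},1/\eps\}.
\end{equation}
Below, $C_1,C_2,C_3$ are sufficiently large constants that depend only on the constants $\alpha,\kappa,R$ of Section~\ref{sec:theory}.

\subsection{Forward and Backward Passes}\label{sec:solve}

Fix an image $j$ and write $\ub=(\xb,\zb)$. Let $[\cdot]$ be the projection onto the centered ball of radius $2R/(1-\kappa)$. Set
\[
h_i(\ub)=\big(\nabla g_{ji}(\xb),\,\Ab_i^\T\Ab_i\zb\big),\quad h=\frac1b\sum_ih_i,\quad
\Psi_\tb(\ub)=\big(\D_\tb(\xb),\,\nabla_\xb\D_\tb(\xb)^\T[\zb]+[\xb-\xb_j^*]\big).
\]
When the projections are inactive, the forward and backward equations read $\ub+h(\ub)=\Psi_\tb(\ub)$.

An \emph{anchor} is a stored pair $(\ub_0,\vb_0)$ with $\vb_0\approx h(\ub_0)$. Put $\hat h_i(\ub)=h_i(\ub)-h_i(\ub_0)+\vb_0$ if an anchor is supplied, and $\hat h_i=h_i$ otherwise.

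A \emph{solve with budget $w\ge1$} starts at $\ub^0=(\xb_j^*,\bm0)$ and performs $\lceil C_1\log(1/\eps)\rceil$ rounds. Round $s$ evaluates $\cb=\Psi_\tb(\ub^s)$. It then computes an approximate solution $\ub^{s+1}$ of $\ub+h(\ub)=\cb$, starting from $\ub^s$, in one of two ways.
\begin{itemize}
\item If $w<\bar b$, it averages the first $\lceil C_1/\eta\rceil$ iterates of $\ub\leftarrow\ub-\eta(\ub+\hat h_i(\ub)-\cb)$. Here $\eta=1/(4C_1\lambda w)$, and the indices are independent and uniform.
\item If $w\ge\bar b$, it runs Katyusha~\cite{katyusha} on the quadratic with gradient $\ub+h(\ub)-\cb$, long enough to divide the expected objective gap by $2C_1\lambda$.
\end{itemize}
The solve returns the last $\ub=(\xb,\zb)$, the gradient estimate $\nabla_\tb\D_\tb(\xb)^\T[\zb]$, and a vector $\vb$. In the first case, $\vb$ is the mean of $\hat h_i(\ub)$ over $\lceil\lambda w\rceil$ fresh indices. In the second case, $\vb=h(\ub)$.

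\subsection{Anchors}

Let $2^{L}\le2^{L_1}\le2^{L_2}$ be the smallest powers of two that are at least $\min\{\sqrt p,1/\eps\}$, $m$ and $\max\{m,\sqrt B\}$, respectively. Let $\Lambda=\lceil C_2\log^2(1/\eps)\rceil$.

If $m=1/\eps$, no anchors are kept. Otherwise, each image keeps one anchor at each level $k\in\{L_1,\dots,L_2\}$. Whenever $2^k$ divides the training step $t$, the level-$k$ anchor is replaced by the pair $(\ub,\vb)$ from a solve at $\tb^t$, with higher levels treated first. Level $L_2$ uses no anchor and budget $\Lambda\eps^{-2}$. Level $k<L_2$ uses the level-$(k+1)$ anchor and budget $\Lambda4^k$.

\subsection{M-ODER Learning}

For $0\le k\le L$, let $\hat G_j^k(\tb)$ be the gradient estimate from a fresh solve with budget $4^{L_1-k}$, using the level-$L_1$ anchor if there is one. If $p>\eps^{-2}$, we instead set $\hat G_j^L=\bm0$ at the top level. Write $t_k=2^k\lfloor t/2^k\rfloor$. Whenever $2^k$ divides $t$, refresh
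\begin{equation}\label{eq:levels}
\gb_k=\frac1{\Lambda4^k}\sum_{j}\Big(\hat G_j^k(\tb^{t_k})-\hat G_j^{k+1}(\tb^{t_{k+1}})\Big)\quad(k<L),\qquad
\gb_L=\frac1p\sum_{j=1}^p\hat G_j^L(\tb^{t_L}).
\end{equation}
The first sum runs over $\Lambda4^k$ independent uniform images. With $\gb^t=\gb_0+\dots+\gb_L$, update
\[
\tb^{t+1}=\tb^t-\eps\,\gb^t/\|\gb^t\|,
\]
where no step is taken if $\gb^t=\bm0$. After $T=\lfloor1/(C_3\eps^2)\rfloor$ steps, output $\tb^t$ for a uniform $t<T$.

\section{Theoretical Analysis}\label{sec:theory}

\begin{assumption}\label{as1}
There is $\lambda\ge1$ with $\|\Ab_i\|^2\le\lambda$ for all $i$.
\end{assumption}
Because the regularization parameter is one, $\lambda$ measures the conditioning of the reconstruction problem. The matrix $\Hb$ may be singular.

\begin{assumption}\label{as2}
$\D_\tb(\xb)$ is $\kappa$-Lipschitz in $\xb$ with $\kappa<1$, and $\alpha$-Lipschitz in $\tb$. Both of its Jacobians are $\alpha$-Lipschitz in $(\tb,\xb)$.
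\end{assumption}
This is the condition placed on the prior in~\cite{oder}.

\begin{assumption}\label{as3}
There is $R\ge1$ such that, for every $j$, $g_j(\bar\xb_j(\tb))\le R^2$ for all $\tb$, and $\|\bar\xb_j(\tb)-\xb_j^*\|\le R$ whenever $\ell(\tb)\le\ell(\tb^0)+1$.
\end{assumption}
The two parts take the place of the bounded-variance and bounded-iterate assumptions of~\cite{oder}. The first limits the variance of a block gradient at equilibrium to $2\lambda R^2$. The second is needed only on a sublevel set of the loss.

We treat $\alpha,\kappa,R$ as constants. The notation $\tilde O$ hides them, together with powers of $\log(\lambda/\eps)$. No bound depends on $n$ or $d$. With~\eqref{eq:par}, define
\begin{equation}\label{eq:Q}
Q=\sqrt{\lambda\min\{b,\lambda\}}\;m\min\{m,\sqrt B\}\,\eps^{-2},\qquad Q_\D=\min\{\sqrt p,1/\eps\}\,\eps^{-2}.
\end{equation}
Since $B\le\eps^{-2}$, we have $m\min\{m,\sqrt B\}=\min\{p\sqrt B,\sqrt pB^{3/4},\sqrt B/\eps\}$. Hence $Q$ is the quantity in the abstract and in Table~\ref{tab}. Multiplying $\eps$ by a constant changes $Q$ and $Q_\D$ only by constant factors.

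\begin{theorem}\label{thm1}
Under Assumptions~\ref{as1}--\ref{as3}, there are $C,\eps_0>0$, depending only on $\alpha,\kappa,R$, such that the following holds for $\eps\le\eps_0$. M-ODER with parameter $\eps/C$ returns an $\eps$-stationary point with probability at least $4/5$. It is a span algorithm, and it makes $\tilde O(Q)$ measurement calls and $\tilde O(Q_\D)$ prior calls.
\end{theorem}
The guarantee concerns the exact batch loss~\eqref{eq:red} and has no error floor.

\begin{theorem}\label{thm2}
There are absolute constants $\alpha,R,c,\eps_0>0$ with the following property. For all $p\ge2$, $b\ge1$, $\lambda\ge8$ and $\eps\le\eps_0$, there is a finite-dimensional instance satisfying Assumptions~\ref{as1}--\ref{as3} with $\kappa=1/2$ on which every run of a span algorithm with fewer than $cQ$ measurement calls ends with $\|\nabla\ell\|>2\eps$. This holds for any number of prior calls. On another such instance, the same conclusion holds for every run with fewer than $cQ_\D$ prior calls and any number of measurement calls.
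\end{theorem}
Thus both counts in Theorem~\ref{thm1} are optimal up to logarithms, and one method attains them together.

\begin{theorem}\label{thm3}
In the setting of Theorem~\ref{thm2}, fix any $\delta>0$ and $R_0<\infty$. There are a distribution over instances with the same constants, and an oracle whose answers are within $\delta$ of the exact ones, with the following property. Let a randomized algorithm make at most $R_0$ calls, of which fewer than $cQ$ are measurement calls, and let its query vectors and output have norm at most $R_0$. Then its output is $\eps$-stationary with probability at most $1/10$.
\end{theorem}
The constant $c$ does not depend on $\delta$ or $R_0$. Only the dimensions do.

Call a method \emph{batch} if it accesses the measurements only through $\nabla g_j(\xb)$ and $\Hb\xb$, at a cost of $b$ calls each. This is equivalent to the case of one block: $b$ blocks can be stacked into one, and one block can be repeated $b$ times. Theorems~\ref{thm1} and~\ref{thm2} therefore give the following.

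\begin{corollary}
Consider span algorithms on the class of Theorem~\ref{thm2}.
\begin{enumerate}
\item The optimal batch cost is $\tilde\Theta(b\sqrt\lambda\,Q_\D)$.
\item If $p\ge\bar b^{1/2}$ and $\eps^{-2}\ge p\,\bar b^{1/2}$, online processing lowers the optimal worst-case cost by the factor $\tilde\Theta\big((b\min\{b,\lambda\})^{1/4}\big)$.
\item The best cost that can be guaranteed independently of $b$ is $\tilde\Theta(\lambda\min\{p\eps^{-3},\eps^{-4}\})$.
\end{enumerate}
\end{corollary}
For one accurate least-squares solve, the corresponding factor is $\sqrt{\min\{b,\lambda\}}$, which stops growing at $b=\lambda$. In training it keeps growing, because anchors carry information from one step to the next.

\section{Conclusion and Future Work}

We have determined, up to logarithms and in the oracle models above, how the cost of DEQ learning for least-squares RED depends on the images, the measurements, the conditioning and the accuracy. The result is a worst-case statement about black-box priors. Our hard instances have exponentially large dimension, so smaller costs remain possible for particular architectures or in moderate dimension. The sharp dependence on $1-\kappa$ is open, as is Theorem~\ref{thm3} with $\delta=0$.

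\appendix
\section*{Supplementary Material}

Supplements A, B and C prove Theorems~\ref{thm1}, \ref{thm2} and~\ref{thm3}. The symbols $C,c$ denote positive constants that may change from line to line. They depend only on $\alpha,\kappa,R$ in Supplement A and are absolute in Supplement B.

\section{Proof of Theorem 1}

Write $\|\ub\|_E^2=\|\ub\|^2+\xb^\T\Hb\xb+\zb^\T\Hb\zb$ and $\rms{X}=(\E\|X\|^2)^{1/2}$. Lemma~\ref{lem:reg} defines the exact state $\bar\ub_j(\tb)$ and the field $G_j(\tb)$. Put $G=\frac1p\sum_jG_j$. It suffices to show that M-ODER with parameter $\eps$ reaches gradient norm $C\eps$. All iterates satisfy $\|\tb^t\|\le1/\eps$ and $\|\tb^t-\tb^{t'}\|\le|t-t'|\eps$.

\begin{proof}
\emph{Anchors.} We claim that every anchor, computed at a point $\tb$, satisfies
\begin{equation}\label{eq:anch}
\rms{\|\ub_0-\bar\ub_j(\tb)\|_E}\le\eps,\qquad\rms{\vb_0-h(\ub_0)}\le\eps .
\end{equation}
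At level $L_2$, Lemma~\ref{lem:solve} bounds the second quantity by $C\eps/\sqrt\Lambda$. Suppose~\eqref{eq:anch} holds at level $k+1$. The solve at level $k$ then has $\rms{\Delta}\le C2^k\eps$, so the second quantity grows by at most $C\eps/\sqrt\Lambda$. There are $O(\log(1/\eps))$ levels, so it stays below $C\eps/\sqrt{C_2}$. The first quantity is then at most $C\eps/\sqrt{C_2}+C\eps^2$. Taking $C_2$ large and $\eps$ small closes the induction.

\emph{Gradient error.} Each solve in~\eqref{eq:levels} has $\rms{\delta}\le\eps$ and $\rms{\Delta}\le C2^{L_1}\eps$. With anchors, this follows from~\eqref{eq:anch} and Lemma~\ref{lem:reg}. Without anchors, it holds because $2^{L_1}\eps\ge1$. Hence
\begin{equation}\label{eq:acc}
\rms{\hat G_j^k(\tb^{t_k})-G_j(\tb^{t_k})}\le C2^k\eps .
\end{equation}
This also covers the choice $\hat G_j^L=\bm0$, since in that case $2^L\eps\ge1$ and $G_j$ is bounded.

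Let $\mu_k(\tb)$ be the mean of $\hat G_j^k(\tb)$ over a uniform image and the randomness of the solve, given the level-$L_1$ anchors. These anchors are the same at all times $t_0,\dots,t_L$. The conditional means of $\gb_0,\dots,\gb_L$ therefore telescope:
\[
\sum_{k<L}\big(\mu_k(\tb^{t_k})-\mu_{k+1}(\tb^{t_{k+1}})\big)+\mu_L(\tb^{t_L})=\mu_0(\tb^t).
\]
By~\eqref{eq:acc}, $\rms{\mu_0(\tb^t)-G(\tb^t)}\le C\eps$.

For $k<L$, \eqref{eq:acc} and the Lipschitz continuity of $G_j$ show that each summand of $\gb_k$ has root mean square at most $C2^k\eps$. The summands are conditionally independent, so $\gb_k$ deviates from its conditional mean by at most $C\eps/\sqrt\Lambda$ in root mean square. The deviation of $\gb_L$ is either zero or at most $C2^L\eps/\sqrt p\le C\eps$. Adding these bounds gives
\begin{equation}\label{eq:gerr}
\E\|\gb^t-G(\tb^t)\|\le C\eps .
\end{equation}

\emph{Descent.} Suppose $\ell(\tb^t)\le\ell(\tb^0)+1$. By Lemma~\ref{lem:reg}, $\nabla\ell=G$ along the next step, so
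\[
\ell(\tb^{t+1})\le\ell(\tb^t)-\eps\|\nabla\ell(\tb^t)\|+Z_t,\qquad Z_t=2\eps\|\gb^t-G(\tb^t)\|+C\eps^2 .
\]
By~\eqref{eq:gerr}, $\E\sum_{t<T}Z_t\le C/C_3\le1/10$. So $\sum_tZ_t\le1$ with probability at least $9/10$. On this event, induction keeps all iterates in the sublevel set, and
\[
\frac1T\sum_{t<T}\|\nabla\ell(\tb^t)\|\le\frac{R^2+1}{\eps T}\le C\eps .
\]
Markov's inequality for the random output index gives the stated probability.

\emph{Cost.} We count measurement calls per training step in units of $\sqrt{\lambda\min\{b,\lambda\}}$ and omit logarithms. By Lemma~\ref{lem:solve}, level $k\le L$ of~\eqref{eq:levels} costs
\[
2^k\min\{\bar b,m^2/4^k\}\le m\min\{m,\bar b^{1/2}\}=m\min\{m,\sqrt B\}.
\]
If anchors are kept, then $p=m^2/\sqrt B$. The top anchors cost $pB/\max\{m,\sqrt B\}=m\min\{m,\sqrt B\}$. Lower anchor levels exist only if $m<\sqrt B$, and each costs $p2^k\le p\sqrt B=m^2$. Multiplying by $T$ gives $\tilde O(Q)$.

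The number of solves per step is $\tilde O(2^L)$ for~\eqref{eq:levels}. Anchors, when kept, add $O(p/m)=O(2^L)$. Each solve makes $O(\log(1/\eps))$ prior calls, which gives $\tilde O(Q_\D)$.
\end{proof}

\subsection{Technical Lemmas for the Proof of Theorem 1}

\begin{lemma}\label{lem:reg}
The equation $\ub+h(\ub)=\Psi_\tb(\ub)$ has a unique solution $\bar\ub_j(\tb)=(\bar\xb_j,\bar\zb_j)$, which is $C$-Lipschitz in $\tb$ for the norm $\|\cdot\|_E$. The field $G_j(\tb)=\nabla_\tb\D_\tb(\bar\xb_j)^\T[\bar\zb_j]$ is bounded by $C$ and is $C$-Lipschitz. It equals $\nabla\ell_j$ within distance $c$ of the sublevel set in Assumption~\ref{as3}.
\end{lemma}
\begin{proof}
Let $\mathsf J(\cb)$ solve $\ub+h(\ub)=\cb$. Since $\Hb\succeq0$, the map $\mathsf J$ is nonexpansive in each of its two components, and
\begin{equation}\label{eq:J}
\|\mathsf J(\cb)-\mathsf J(\cb')\|_E\le\|\cb-\cb'\| .
\end{equation}
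The first component of $\Psi_\tb$ is $\kappa$-Lipschitz in $\xb$. The second is $\kappa$-Lipschitz in $\zb$ and $C$-Lipschitz in $\xb$. So for small $c$, the map $\mathsf J\circ\Psi_\tb$ contracts the norm $\|\ub\|_*=\|\xb\|+c\|\zb\|$ by the factor $\kappa'=(1+\kappa)/2$.

Since $\Psi$ is Lipschitz in $\tb$, so is the fixed point, and~\eqref{eq:J} upgrades this to the norm $\|\cdot\|_E$. The map $(\tb,\ub)\mapsto\nabla_\tb\D_\tb(\xb)^\T[\zb]$ is bounded and Lipschitz, which gives the claims on $G_j$.

Near the sublevel set, $\|\bar\xb_j-\xb_j^*\|\le2R$. The solution of~\eqref{eq:adj} then has norm at most $2R/(1-\kappa)$, so both projections are inactive.
\end{proof}

\begin{lemma}\label{lem:solve}
Consider a solve at $\|\tb\|\le1/\eps$ with budget $w$. With an anchor, put $\delta=\|\vb_0-h(\ub_0)\|$ and $\Delta=\|\ub_0-\bar\ub_j(\tb)\|_E$. Without one, put $\delta=0$ and $\Delta=1$. Conditionally on the inputs,
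\[
\rms{\|\ub-\bar\ub_j(\tb)\|_E}\le C\Big(\delta+\frac{\Delta}{\sqrt w}+\eps^2\Big),\qquad
\rms{\vb-h(\ub)}\le\delta+C\,\frac{\delta+\Delta+\eps^2}{\sqrt w}.
\]
The solve makes $\tilde O(\sqrt{\lambda\min\{b,\lambda\}}\min\{w,\bar b\})$ measurement calls.
\end{lemma}
\begin{proof}
Write $\bar\ub=\bar\ub_j(\tb)$, and first let $w<\bar b$. For every $\ub$,
\begin{equation}\label{eq:var}
\rms{\hat h_i(\ub)-\E_i\hat h_i(\ub)}\le C\sqrt\lambda\,(\Delta+\|\ub-\bar\ub\|_E).
\end{equation}
With an anchor, this follows from $\E_i(\Ab_i^\T\Ab_i)^2\preceq\lambda\Hb$. Without one, use $\E_i\|h_i(\ub)\|^2\le\lambda(2g_j(\xb)+\zb^\T\Hb\zb)$, together with $g_j(\bar\xb_j)\le R^2$ and $\bar\zb_j^\T\Hb\bar\zb_j\le C$. The last bound holds by~\eqref{eq:J}, because the second component of $\Psi_\tb$ is bounded.

In round $s$, the mean iteration has the fixed point $\ub^\circ=\mathsf J(\Psi_\tb(\ub^s)-\bm\zeta)$, where $\bm\zeta=\E_i\hat h_i-h$ is a constant vector of norm $\delta$. Let $\nu$ be the left side of~\eqref{eq:var} at $\ub^\circ$. Since $2\eta(1+\lambda)\le1$, one stochastic step maps the error $\eb=\ub-\ub^\circ$ to an error $\eb^+$ with
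\[
\E\|\eb^+\|^2\le\|\eb\|^2-\eta\|\eb\|_E^2+2\eta^2\nu^2 .
\]
Summing over the steps and using convexity gives
\[
\E\|\ub^{s+1}-\ub^\circ\|_E^2\le\|\ub^s-\ub^\circ\|^2/C_1+2\eta\nu^2 .
\]

Put $e_s=\rms{\|\ub^s-\bar\ub\|_*}$. By~\eqref{eq:J}, both $\|\ub^\circ-\bar\ub\|_E$ and $\|\ub^s-\ub^\circ\|$ have root mean square at most $C(e_s+\delta)$. Hence
\[
\rms{\|\ub^{s+1}-\ub^\circ\|_E}\le\frac{C}{\sqrt{C_1}}\Big(e_s+\delta+\frac\Delta{\sqrt w}\Big).
\]
Also $\|\ub^\circ-\bar\ub\|_*\le\kappa'\|\ub^s-\bar\ub\|_*+C\delta$. For large $C_1$, it follows that
\[
e_{s+1}\le\tfrac{1+\kappa'}2e_s+C(\delta+\Delta/\sqrt w).
\]
Since $e_0\le C/\eps$, the error entering the last round is at most $C(\delta+\Delta/\sqrt w+\eps^2)$. The bounds in $\|\cdot\|_E$ for that round give the first claim. The second claim follows from~\eqref{eq:var}. The cost is $\tilde O(\lambda w)$, and $b>\lambda$ in this case.

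Now let $w\ge\bar b$. For a mean of $b$ convex $\lambda$-smooth functions plus a $1$-strongly convex proximable term, Katyusha divides the expected gap by a factor $F\ge2$ using $O((b+\sqrt{b\lambda})\log F)$ gradients~\cite{katyusha}. Here the gap is $\frac12\|\ub-\ub^\circ\|_E^2\le\lambda\|\ub-\ub^\circ\|^2$. The argument above therefore applies with $\bm\zeta=\bm0$ and $\nu=0$. Finally, $b+\sqrt{b\lambda}\le2\bar b\sqrt{\lambda\min\{b,\lambda\}}$.
\end{proof}

\section{Proof of Theorem 2}

We build an instance with gradient threshold $c\eps$; rescaling $\eps$ then gives the theorem. Training must pass through $K-1$ phases. A phase can be completed only with gradient information from more than a quarter of $P$ image types (Lemma~\ref{lem:chain}). The prior releases this information only at inputs correlated with the current reconstruction of that image. Producing such inputs for many images requires many measurement calls, even if images are mixed (Lemma~\ref{lem:mix}).

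The chain structure follows~\cite{carmon}, and the weights $\omega_t$ are adapted from~\cite{arjevani}. Spreading a weak signal over many individually smooth terms is in the spirit of~\cite{peng}. The tridiagonal blocks are the classical ones used in~\cite{lan}. The proof of Lemma~\ref{lem:mix} borrows the wandering-vector argument from the theory of shifts~\cite{halmos}.

\subsection{The Instance}

\textbf{Parameters.} Put
\[
M=\min\{\lfloor p/2\rfloor,\lfloor\sqrt B\rfloor\},\quad P=\min\Big\{p,\Big\lfloor\frac{2M}{\eps^2B}\Big\rfloor\Big\},\quad r=\sqrt{\frac P{2M}},\quad\rho=\eps r\sqrt B,\quad K=\Big\lfloor\frac1{\eps\rho}\Big\rfloor .
\]
Then $r\ge1$ and $\eps\le\rho\le1$. Let $\beta=\min\{b,\lfloor\lambda B\rfloor\}$. Define $\varrho\in(0,1)$ by $(1-\varrho)^2/\varrho=8\beta/\lambda$, and let $N=\lceil P\beta/(1-\varrho)\rceil$. Then $\varrho^{2N}\le1/2$ and $1/\varrho\le10B$. Moreover,
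\begin{equation}\label{eq:facts}
\sqrt{PMB}\ge c\,m\min\{m,\sqrt B\},\qquad\frac\beta{1-\varrho}\ge\max\{\beta,\sqrt{\beta\lambda/8}\}\ge cB\sqrt{\lambda\min\{b,\lambda\}} .
\end{equation}
For the first inequality, note that $P,M\ge cp$ if $p\le\sqrt B$. Otherwise $M\ge c\sqrt B$ and $PM\ge cm^2$.

\medskip\noindent\textbf{Scalar functions.} Fix a smooth even $\psi:\R\to[0,1]$ that vanishes for $|u|\le1/2$ and equals one for $|u|\ge1$. For $a\ge1$, let $\Upsilon_a$ be the odd function with
\[
\Upsilon_a'(u)=\psi(4u)\big(1-\psi(u/(2a))\big).
\]
Its slope is one for $1/4\le|u|\le a$, and zero at the origin and for $|u|\ge2a$.

For a finite sequence $y=(y_1,y_2,\dots)$, set $y_0=1$ and
\[
\omega_t(y)=\psi(y_t)\Big(1-\psi\Big(\sum_{l>t}\psi(2y_l)^2\Big)\Big),\qquad t\ge0 .
\]
These weights have three properties.
\begin{itemize}
\item[(W1)] At each $y$, all but at most one $\omega_t$ vanish together with their first two derivatives. These derivatives are bounded by an absolute constant $C_\omega$.
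\item[(W2)] $\omega_t(y)\ne0$ requires $y_t\ne0$, and $\partial_l\omega_t(y)\ne0$ requires $1/4<|y_l|<1$.
\item[(W3)] Suppose no $|y_l|$ with $l\ge1$ lies in $[1/4,1]$. Let $t$ be the last index with $|y_t|>1$, or $t=0$ if there is none. Then $\omega_t=1$ near $y$.
\end{itemize}
For (W1), note that $|y_t|>1/2$ makes the inner sum at least one for every earlier index. Also, where the inner sum is at most one, its gradient and Hessian are bounded independently of the length of $y$. The other two properties are immediate.

\medskip\noindent\textbf{A chain that uses up images.} Let $I\subset\{1,\dots,P\}$ contain each element independently with probability $\pi=M/P=1/(2r^2)$. Let $\mathcal H$ be the Euclidean space of maps $I\mapsto\xi(I)\in\R^M$, with $\|\xi\|^2=\E\|\xi(I)\|^2$. With $C_U=600C_\omega+1$, define
\begin{align*}
U(\xi)&=\E\sum_{t=1}^M\Big(\tfrac12(|\xi_t(I)|-2)_+^2-C_U\Upsilon_1(\xi_t(I))\Big),\\
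F_q(\xi)&=-\E\sum_{t=0}^{M-1}\omega_t\big(\xi(I\setminus\{q\})\big)\;r\tanh\big(\xi_{t+1}(I\cup\{q\})/r\big),\qquad\bar F=\frac1P\sum_{q=1}^PF_q .
\end{align*}
For $S\subset\{1,\dots,P\}$, let $\mathcal K_S$ be the subspace of those $\xi$ that depend only on $I\cap S$ and satisfy $\xi_t(I)=0$ whenever $|I\cap S|<t$. These subspaces increase with $S$, and $\mathcal K_\emptyset=\{0\}$. Put $\mathcal J=\bigcup_{|S|\le P/4}\mathcal K_S$.

By Lemma~\ref{lem:chain}, $\nabla(U+\bar F)$ is $Cr$-Lipschitz and has norm at least $1/15$ on $\mathcal J$. So there is an absolute $c_1>0$ such that its norm is at least $1/20$ within distance $c_1/r$ of $\mathcal J$.

We use the Lasry--Lions theorem~\cite{lasry}: for $a>0$, a bounded $1$-Lipschitz function on a Hilbert space is uniformly within $a$ of a $1$-Lipschitz function with a $(1/a)$-Lipschitz gradient. Apply it to $\min\{\operatorname{dist}(\cdot,\mathcal J),c_1\}$ with $a=c_1/4$, and compose the result with $u\mapsto\psi(2u/c_1)$. This gives $\gamma:\mathcal H\to[0,1]$ with a bounded, $C$-Lipschitz gradient. Since $\mathcal J$ is a cone and $\gamma\ge0$,
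\begin{equation}\label{eq:exit}
\gamma=0\text{ on }\mathcal J,\qquad\|\nabla\gamma\|^2\le C\gamma,\qquad\gamma(r\xi)<1\ \Rightarrow\ \|\nabla(U+\bar F)(\xi)\|\ge1/20 .
\end{equation}

\medskip\noindent\textbf{Parameter space.} Write $\tb=(\eps s,\eps r\xi^1,\dots,\eps r\xi^{K-1})$, with \emph{clocks} $s\in\R^K$ and chains $\xi^k\in\mathcal H$. Put $\gamma_0=1$ and $\gamma_k=\gamma(r\xi^k)$. With a constant $C_s$ chosen in Lemma~\ref{lem:grad}, define
\[
f_0(\tb)=\eps^2\Big(r\sum_{k<K}U(\xi^k)-\sum_{k=1}^K\big(C_s\Upsilon_{r\sqrt B}(s_k)+\gamma_{k-1}\tanh s_k\big)\Big).
\]
Let $Y=(\R^2)^{\otimes K}$, and encode the clocks by the unit vector
\[
\phi(\tb)=\bigotimes_{k=1}^K\frac{(1,\eps s_k)}{\sqrt{1+\eps^2s_k^2}}\in Y .
\]
Each factor is orthogonal to its own derivative, so the first two derivatives of $\phi$ in $\tb$ are bounded independently of $K$. Index the standard basis of $Y$ by binary strings. Let $E_k$ project onto the strings whose last $1$ is in position $k$. These projectors are mutually orthogonal.

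\medskip\noindent\textbf{Measurement operator.} Let $Z=Y\otimes\R^P\otimes\R^2$ and $Z_0=Y\otimes\R^P\otimes(1,0)$. An image is
\[
\xb=(\ib,\ab,\cb_1,\dots,\cb_\beta,o)\in\R^P\times Z_0\times(Z^N)^\beta\times\R .
\]
We call $\cb_i$ the $i$th \emph{slot}. The projectors $E_k$ act on $\ab$ and on the slots through the factor $Y$.

Divide the $p$ images as evenly as possible into $P$ types, and the $b$ blocks into $\beta$ classes. Let $\nu_q\le2$ be $p/P$ divided by the size of type $q$. Let $\nu_i'\le2$ be $b/\beta$ divided by the size of class $i$.

Put $\mu^2=8/(\lambda(1-\varrho))$, and let $L_0$ be a large constant. An image of type $q$ has the label $(L_0\eb_q,\bm0,\dots,\bm0,0)$. Its data term for a block of class $i$ is
\begin{equation}\label{eq:block}
\tfrac12\|\ib-2L_0\eb_q\|^2+\frac{\nu_i'\lambda}{16}\Big(\|\cb_{i,1}-\mu\ab\|^2+\sum_{t=2}^N\|\cb_{i,t}-\cb_{i,t-1}\|^2+(1-\varrho)\|\cb_{i,N}\|^2\Big).
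\end{equation}
This is a least-squares term whose operator does not depend on $q$.

\medskip\noindent\textbf{Prior.} Let $\Pi_{kq}$ be the orthogonal projector of $Z^N$ onto the sequences
\[
\big(\varrho^t\,y\otimes\eb_q\otimes(1,1)\big)_{t\le N},\qquad y\in E_kY .
\]
Define $\varsigma>0$ by $\beta\varsigma^2=\varrho(1-\varrho^{2N})/(4(1+\varrho))$, so that $\beta\varsigma^2\ge1/(160B)$. The \emph{gate} of phase $k$ and type $q$ is
\[
\Gamma_{kq}(\cb)=\psi\bigg(\frac1\beta\sum_{i=1}^\beta\psi\Big(\frac{4\|\Pi_{kq}\cb_i\|}{\varsigma\rho}\Big)\,\psi\Big(\frac{2\|\Pi_{kq}\cb_i\|}{\|E_k\cb_i\|}\Big)\bigg),
\]
where a summand is zero if $\Pi_{kq}\cb_i=\bm0$. The functions $\chi_q(\ib)=1-\psi(2\|\ib-L_0\eb_q\|/L_0)$ have disjoint supports. Set
\begin{align}
f(\tb,\xb)&=f_0(\tb)+\eps^2r\sum_{q=1}^P\sum_{k=1}^{K-1}\nu_q\,\chi_q(\ib)\,\Gamma_{kq}(\cb)\,\omega_k(s/r)\,F_q(\xi^k),\label{eq:f}\\
\D_\tb(\xb)&=\Big(\bm0,\ \sum_q\chi_q(\ib)\,\phi(\tb)\otimes\eb_q\otimes(1,0),\ \bm0,\dots,\bm0,\ \delta_0\sqrt{2f(\tb,\xb)+C_0}\Big).\nonumber
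\end{align}
Lemma~\ref{lem:valid} fixes the constants $L_0,C_0,\delta_0$ and verifies the assumptions.

\subsection{Counting the Calls}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By Lemma~\ref{lem:grad}, $\|\nabla\ell(\tb)\|>c\eps$ whenever $s_K=0$. We split any run of a span algorithm into phases $k=1,\dots,K-1$.

During phase $k$, we maintain a set $S$ of types and subspaces $\mathcal W_i\subset(E_kZ_0)^N$. At the start of the phase, $S$ is empty and each $\mathcal W_i$ is zero. Put
\[
Z_S=E_kY\otimes\operatorname{span}\{\eb_q:q\in S\}\otimes(1,1).
\]
We claim that the labels and all answers so far lie in the linear spaces
\begin{align*}
\mathcal P&=\{\tb:\ s_l=0\text{ and }\xi^l=0\text{ for }l>k,\ \ \xi^k\in\mathcal K_S\},\\
\mathcal X&=\{\xb:\ E_l\ab=\bm0\text{ and }E_l\cb_i=\bm0\text{ for }l>k,\ \ E_k\cb_i\in\mathcal W_i+Z_S^N\text{ for all }i\}.
\end{align*}
The phase ends as soon as $|S|>P/4$. The initial spaces of the next phase contain the final spaces of the current one. It therefore suffices to check one call with arguments in $\mathcal P$ and $\mathcal X$, while $|S|\le P/4$.

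\emph{Measurement call of class $i$.} The linear part of the answer commutes with every $E_l$, and the data affect only $\ib$. Among the slots, only slot $i$ is nonzero. It is a multiple of $\mathsf L\cb_i-(\mu\ab,\bm0,\dots,\bm0)$, where
\[
(\mathsf L\vb)_t=2\vb_t-\vb_{t-1}-\vb_{t+1},\qquad\vb_0=\bm0,\quad\vb_{N+1}=\varrho\vb_N .
\]
Write $E_k\cb_i=\vb+\ub$ with $\vb\in\mathcal W_i$ and $\ub\in Z_S^N$. Since $\mathsf L$ preserves $Z_S^N$, the claim is maintained by adding to $\mathcal W_i$ the single vector
\begin{equation}\label{eq:new}
\mathsf L\vb-(\mu E_k\ab,\bm0,\dots,\bm0).
\end{equation}

\emph{Prior call.} If $\chi_q(\ib)\Gamma_{kq}(\cb)\ne0$ for some $q\notin S$, add $q$ to $S$. There is at most one such $q$. For every type that remains outside $S$, this nonnegative product vanishes, and hence so does its gradient. We check the three answers.
\begin{itemize}
\item $\D_\tb(\xb)\in\mathcal X$, because $E_l\phi(\tb)=\bm0$ for $l>k$.
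\item The gradient of $\Gamma_{lq}$ in slot $i$ lies in $\operatorname{span}\{E_l\cb_i,\Pi_{lq}\cb_i\}$. Terms with $l<k$ are unconstrained. Terms with $l>k$ vanish by (W2). For $l=k$, only $q\in S$ contributes, and then $\Pi_{kq}\cb_i\in Z_S^N$. So $\nabla_\xb\D_\tb(\xb)^\T\zb\in\mathcal X$.
\item For $l\ge k$, the queried $\xi^l$ lies in $\mathcal J$, so $\gamma_l$ and its gradient vanish. Together with $\Upsilon_a'(0)=0$ and (W2), this shows that the derivatives of $f$ in $s_l$ and $\xi^l$ vanish for $l>k$. For such $l$, the derivative of $\phi$ in $s_l$ lies in $E_lY$, so it pairs to zero with $\zb$. The derivative of $f$ in $\xi^k$ is a combination of $\nabla U$ and of $\nabla F_q$ with $q\in S$. It lies in $\mathcal K_S$ by Lemma~\ref{lem:chain}(b). So $\nabla_\tb\D_\tb(\xb)^\T\zb\in\mathcal P$.
\end{itemize}
This proves the claim. In particular, an output with $s_K\ne0$ requires all $K-1$ phases to end.

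\emph{Cost of a phase.} Suppose a completed phase contains $n_0\le N$ measurement calls. When $q$ joins $S$, its gate is nonzero, so more than $\beta/2$ slots satisfy $\|\Pi_{kq}\cb_i\|>\|E_k\cb_i\|/4$. For such a slot, write $E_k\cb_i=\vb+\ub$ as above, using the set $S$ from before the call. Then $\Pi_{kq}\ub=\bm0$.

In the last tensor factor, $\ub$ has no component along $(1,-1)$, while the component of $\vb$ along it has norm $\|\vb\|/\sqrt2$. Thus $\|E_k\cb_i\|\ge\|\vb\|/\sqrt2$, and $\|\Pi_{kq}\vb\|^2>\|\vb\|^2/32$. So the restriction of $\Pi_{kq}$ to the final $\mathcal W_i$ has squared Frobenius norm greater than $1/32$.

Summing over $q$ and $i$ and applying Lemma~\ref{lem:mix}, we get
\[
\frac P4\cdot\frac\beta2\cdot\frac1{32}\le4(1-\varrho)\sum_i\dim\mathcal W_i\le4(1-\varrho)\,n_0 .
\]
Hence $n_0\ge P\beta/(1024(1-\varrho))$. By the choice of $N$, this bound also holds if $n_0>N$.

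Since $K-1\ge c/(\eps^2r\sqrt B)$ and $P/r=\sqrt{2PM}$, the total number of measurement calls is at least
\[
c\,\eps^{-2}\sqrt{\frac{PM}B}\;\frac\beta{1-\varrho}\ge cQ,
\]
where we used~\eqref{eq:facts}.

\emph{Prior calls.} Each phase also needs more than $P/4$ prior calls. Repeat the construction with $B$ replaced by $1$. Then $M=1$ and $P=\min\{p,\lfloor2\eps^{-2}\rfloor\}$, and the total is at least $(K-1)P/4\ge c\sqrt P\,\eps^{-2}\ge cQ_\D$.
\end{proof}

\subsection{Technical Lemmas for the Proof of Theorem 2}

\begin{lemma}\label{lem:chain}
The chain has the following properties.
\begin{itemize}
\item[(a)] $F_q$ and its first two derivatives are bounded by $Cr$, and $\nabla U$ is $C$-Lipschitz.
\item[(b)] If $\xi\in\mathcal K_S$, then $\nabla U(\xi)\in\mathcal K_S$, and $\nabla F_q(\xi)\in\mathcal K_S$ for all $q\in S$.
\item[(c)] $|\bar F(\xi)|\le4+\sqrt2\,\|\nabla(U+\sigma\bar F)(\xi)\|$ for all $\xi$ and all $\sigma\in[0,1]$.
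\item[(d)] $\|\nabla(U+\bar F)(\xi)\|\ge1/15$ for all $\xi\in\mathcal J$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For a direction $\zeta\in\mathcal H$, put $X=\|\zeta(I\setminus\{q\})\|$ and $X'=\|\zeta(I\cup\{q\})\|$. Then $\E X^2\le2\|\zeta\|^2$ and $\E X'^2\le2r^2\|\zeta\|^2$. The function $r\tanh(\cdot/r)$ and its first two derivatives are bounded by $r$, $1$ and $1/r$. By (W1), the first two directional derivatives of $F_q$ are at most
\[
C\,\E(rX+X')\le Cr\|\zeta\|\qquad\text{and}\qquad C\,\E(rX^2+XX'+X'^2/r)\le Cr\|\zeta\|^2 .
\]
The claim on $U$ holds because $U$ acts coordinatewise.

(b) In the inner product of $\mathcal H$,
\begin{align*}
\nabla F_q(\xi)_t(I)&=-\pi^{-1}\,\omega_{t-1}\big(\xi(I\setminus\{q\})\big)\operatorname{sech}^2(\xi_t(I)/r)&&\text{if }q\in I,\\
\nabla F_q(\xi)(I)&=-(1-\pi)^{-1}\sum_{t<M}\nabla\omega_t(\xi(I))\;r\tanh\big(\xi_{t+1}(I\cup\{q\})/r\big)&&\text{if }q\notin I.
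\end{align*}
For $q\in S$, these depend only on $I\cap S$. By (W2), the first can be nonzero only if $|(I\setminus\{q\})\cap S|\ge t-1$, that is, $|I\cap S|\ge t$. The second, like $\nabla U(\xi)(I)$, is supported on the nonzero coordinates of $\xi(I)$.

(c) Averaging these formulas over $q$ gives $\nabla\bar F(\xi)(I)=-\mathsf f(I)+\mathsf b(I)$. The forward part is
\[
\mathsf f_t(I)=\frac1M\sum_{q\in I}\omega_{t-1}\big(\xi(I\setminus\{q\})\big)\operatorname{sech}^2(\xi_t(I)/r)\in[0,|I|/M].
\]
The backward part $\mathsf b(I)$ is supported on coordinates with $1/4<|\xi_t(I)|<1$.

Let $e(I)=\max_t(|\xi_t(I)|-2)_+$ and $\mathsf g=\nabla(U+\sigma\bar F)(\xi)$. Looking at a maximizing coordinate gives $e(I)\le\|\mathsf g(I)\|+|I|/M$. Since $\E(|I|/M)^2\le2$,
\[
\bar e:=\frac1P\sum_q\E\,e(I\cup\{q\})=\E\big[e(I)\,|I|/M\big]\le\sqrt2\,\|\mathsf g\|+2 .
\]
Using $|r\tanh(u/r)|\le|u|$ and (W1), we obtain $|\bar F(\xi)|\le2+\bar e$, which proves (c). In the same way, $\E\|\mathsf b(I)\|\le C_\omega(2+\bar e)$.

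(d) Let $\xi\in\mathcal K_S$ with $|S|\le P/4$, and take $\sigma=1$. We may assume $\|\mathsf g\|\le1$. Then $\E\|\mathsf b(I)\|\le6C_\omega$, so $\|\mathsf b(I)\|\le600C_\omega$ with probability at least $0.99$.

By Markov's inequality, $|I\cap S|<M$ with probability at least $3/4$. The variable $|I\setminus S|$ is independent of $|I\cap S|$ and is binomial with mean at least $3M/4$. By the Paley--Zygmund inequality, it is at least $M/4$ with probability at least $\frac49\cdot\frac37$. All three events therefore hold with probability at least $1/7-0.01\ge1/8$. Fix such an $I$.

If some $|\xi_t(I)|$ lies in $[1/4,1]$, then $\mathsf g_t(I)\le-C_U+600C_\omega=-1$.

Otherwise $\mathsf b(I)=0$. Let $t$ be the index from (W3). Since $\xi_M(I)=0$, we have $t<M$ and $|\xi_{t+1}(I)|<1/4$. Every $q\in I\setminus S$ satisfies $\xi(I\setminus\{q\})=\xi(I)$, so
\[
\mathsf g_{t+1}(I)\le-\mathsf f_{t+1}(I)\le-\frac{|I\setminus S|}M\operatorname{sech}^2(1/4)\le-\frac15 .
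\]
In both cases $\|\mathsf g(I)\|\ge1/5$. Hence $\|\mathsf g\|\ge1/(5\sqrt8)\ge1/15$.
\end{proof}

The next lemma limits what can be gained by passing mixtures of images through one block.

\begin{lemma}\label{lem:mix}
Let $\mathcal W\subset Z^N$ be obtained from $\{\bm0\}$ by at most $N$ additions of vectors of the form~\eqref{eq:new}, each with $\vb$ in the current space and $\ab$ arbitrary. Then
\[
\sum_q\|\Pi_{kq}|_{\mathcal W}\|_F^2\le4(1-\varrho)\dim\mathcal W .
\]
\end{lemma}
\begin{proof}
Let $\mathsf S$ be the left shift, $\mathsf S\vb=(\vb_2,\dots,\vb_N,\bm0)$. Each addition extends the support by at most one position, so every input $\vb$ has $\vb_N=\bm0$. The added vector $\vb'$ therefore satisfies
\[
\mathsf S\vb'=2\mathsf S\vb-\vb-\mathsf S^2\vb .
\]
By induction, $\mathsf S$ maps each space in the sequence into the preceding one.

Apply Gram--Schmidt to the added vectors in order. Each resulting unit vector $\fb$ is orthogonal to the preceding space, and hence to $\mathsf S^l\fb$ for every $l\ge1$. It follows that the vector polynomial $\sum_t\fb_t\zeta^{t-1}$ has norm one for all complex $|\zeta|=1$. By the maximum principle, its norm at $\zeta=\varrho$ is at most one.

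The ranges of the $\Pi_{kq}$ are mutually orthogonal and consist of geometric sequences with ratio $\varrho$. Therefore
\[
\sum_q\|\Pi_{kq}\fb\|^2\le\frac{\|\sum_t\varrho^{t-1}\fb_t\|^2}{\sum_{t\le N}\varrho^{2(t-1)}}\le\frac{1-\varrho^2}{1-\varrho^{2N}}\le4(1-\varrho).
\]
Summing over the orthonormal basis proves the lemma.
\end{proof}

\begin{lemma}\label{lem:valid}
For suitable absolute $L_0,C_0,\delta_0$, the instance satisfies Assumptions~\ref{as1}--\ref{as3} with $\kappa=1/2$ and absolute $\alpha,R$. Moreover, $\ell=\mathrm{const}+\delta_0^2\Phi$, where
\[
\Phi(\tb)=f_0(\tb)+\eps^2r\sum_{k<K}\sigma_k(s)\bar F(\xi^k),\qquad\sigma_k(s)=\omega_k(s/r)\,\psi\Big(\psi\big(2\sqrt2\,\|E_k\phi\|/\rho\big)\Big).
\]
\end{lemma}
\begin{proof}
\emph{Operator.} By~\eqref{eq:block}, a block $\Ab$ of class $i$ satisfies
\[
\|\Ab\xb\|^2\le\|\ib\|^2+\lambda\|\cb_i\|^2+\frac4{1-\varrho}\|\ab\|^2 .
\]
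If $\varrho\le1/2$, then $4/(1-\varrho)\le8\le\lambda$. Otherwise $(1-\varrho)^2\ge4/\lambda$, and $4/(1-\varrho)\le2\sqrt\lambda\le\lambda$. This gives Assumption~\ref{as1}.

\emph{Prior.} Each summand in a gate has first and second derivatives bounded by $C/(\varsigma\rho)$ and $C/(\varsigma\rho)^2$. The summands depend on different slots, and $\sqrt\beta\,\varsigma\rho\ge c\eps r$. So the first two derivatives of $\Gamma_{kq}$ are bounded by $C/(\eps r)$ and $C/(\eps r)^2$.

As functions of $(\tb,\xb)$, the bounded factors $\chi_q$, $\omega_k(s/r)$ and $F_q(\xi^k)/r$ obey the same bounds. At each point, at most one pair $(q,k)$ contributes to the double sum in~\eqref{eq:f}. Since $\eps r\le1$, the function $f-f_0$ and its first two derivatives are bounded by $C$.

The function $f_0$ is a sum of terms in disjoint groups of variables, each with a $C$-Lipschitz gradient. It is at least $-C\eps^2K(rM+r\sqrt B)\ge-C$. Thus $f$ is bounded below and has a $C$-Lipschitz gradient. Choose $C_0$ with $2f+C_0\ge1$. Then $\|\nabla f\|^2\le C(2f+C_0)$, so $\sqrt{2f+C_0}$ has a bounded, Lipschitz gradient.

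Finally, $\|\nabla_\xb\D_\tb\|\le C/L_0+C\delta_0\le1/2$ for large $L_0$ and small $\delta_0$. This gives Assumption~\ref{as2}.

\emph{Equilibrium.} Substitution in~\eqref{eq:red} shows that the equilibrium for type $q$ is
\[
\ib=L_0\eb_q,\quad\ab=\tfrac12\,\phi\otimes\eb_q\otimes(1,0),\quad\cb_{i,t}=\varrho^t\mu\ab,\quad o=\delta_0\sqrt{2f+C_0}.
\]
Indeed, the slot equations reduce to $(1-\varrho)^2/\varrho=8\beta/\lambda$, and the equation for $\ab$ reduces to $\lambda\mu^2(1-\varrho)/8=1$.

Here $\|\cb_i\|=\varsigma$ and $\|\Pi_{kq}\cb_i\|=\|E_k\cb_i\|/\sqrt2=\varsigma\|E_k\phi\|/\sqrt2$. The norms of $\ab$ and $\cb_i$ do not depend on $\tb$. Averaging over the images, with the weights $\nu_q$ compensating for unequal type sizes, gives the formula for $\ell$.

The data misfit is at most $L_0^2/2+1/8$. The value of $f$ at each equilibrium differs from $\Phi$ by at most $C$, so $o$ is bounded on the sublevel set. This gives Assumption~\ref{as3}.
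\end{proof}

\begin{lemma}\label{lem:grad}
For a suitable absolute $C_s$, there is an absolute $c_2>0$ such that $\|\nabla\Phi(\tb)\|>c_2\eps$ whenever $s_K=0$.
\end{lemma}
\begin{proof}
Suppose that $s_K=0$ and $\|\nabla\Phi\|\le c_2\eps$, with $c_2\le1/4$. The components of $\nabla\Phi/\eps$ for chain $k$ and clock $l$ are
\begin{gather}
\nabla U(\xi^k)+\sigma_k\nabla\bar F(\xi^k)-\tanh(s_{k+1})\nabla\gamma(r\xi^k),\label{eq:gx}\\
-C_s\Upsilon_{r\sqrt B}'(s_l)-\gamma_{l-1}\operatorname{sech}^2s_l+r\sum_k\partial_l\sigma_k(s)\,\bar F(\xi^k).\label{eq:gs}
\end{gather}
By~\eqref{eq:gx} and Lemma~\ref{lem:chain}(c), $|\bar F(\xi^k)|\le C$ for all $k$. At most one $k$ contributes to the sum in~\eqref{eq:gs}, and $|\partial_l\sigma_k|\le C/r+C\eps/\rho\le C/r$. So the last term of~\eqref{eq:gs} is bounded by a constant $C'$ that does not depend on $C_s$. Take $C_s=C'+1$. Then no $|s_l|$ can lie in $[1/4,r\sqrt B]$.

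Let $k<K$ be the last index with $|s_k|>r\sqrt B$, or $k=0$ if there is none. If $k\ge1$, then $|\eps s_k|>\rho$, and the later clocks satisfy $|s_l|<1/4$. Since $K\eps^2\le1$,
\[
\|E_k\phi\|\ge\frac\rho{\sqrt2}\,e^{-K\eps^2/32}>\frac\rho2 .
\]
By (W3) and (W1), $\sigma_k=1$ near $s$ if $k\ge1$, and every other $\sigma_l$ vanishes near $s$. The last term of~\eqref{eq:gs} is therefore zero.

Taking $l=k+1$ in~\eqref{eq:gs} now gives $\gamma_k\le2c_2<1$. This excludes $k=0$, since $\gamma_0=1$. By~\eqref{eq:exit}, the norm of~\eqref{eq:gx} is then at least $1/20-C\sqrt{c_2}$. This exceeds $c_2$ when $c_2$ is small, which is a contradiction.
\end{proof}

\section{Proof of Theorem 3}

We use the random-embedding technique of~\cite{woodworth,carmon}.

\begin{proof}
Take the first instance of Theorem~\ref{thm2}, in $\R^d\times\R^n$. Let $\bm U:\R^d\to\R^{d'}$ and $\bm V:\R^n\to\R^{n'}$ be independent uniformly random isometries. Keep the data, and use the blocks $\Ab_i\bm V^\T$, the labels $\bm V\xb_j^*$ and the prior $\bm V\D_{\bm U^\T\tb}(\bm V^\T\xb)$. The assumptions hold with the same constants, and the new loss is $\ell(\bm U^\T\tb)$.

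Consider an oracle that maintains the spans $\mathcal P\subset\R^d$ and $\mathcal X\subset\R^n$ of the labels and of its earlier answers, in the original coordinates. It projects $\bm U^\T\tb$ onto $\mathcal P$, and $\bm V^\T\xb$ and $\bm V^\T\zb$ onto $\mathcal X$. It evaluates the original instance at these projections and returns the embedded answer. The projected queries and the projected output form a run of a span algorithm. By Theorem~\ref{thm2}, the projected output has gradient norm greater than $2\eps$.

At any time, the history is determined by the algorithm's randomness and the restrictions $\bm U|_{\mathcal P}$ and $\bm V|_{\mathcal X}$. Each new direction of $\mathcal P$ or $\mathcal X$ is selected as a function of these. By induction and rotational invariance, $\bm U|_{\mathcal P^\perp}$ is conditionally a uniform isometry into $(\bm U\mathcal P)^\perp$, and likewise for $\bm V$. The part discarded by any one projection therefore has mean squared norm at most $R_0^2\max\{d/(d'-d),\,n/(n'-n)\}$.

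There are at most $3R_0+1$ projections. The answers and $\nabla\ell$ of the original instance are uniformly continuous on bounded sets. So for large $d'$ and $n'$, with probability at least $9/10$, every answer is within $\delta$ of the exact one and the actual output has gradient norm greater than $\eps$.

Finally, let the oracle switch to exact answers the first time its error would exceed $\delta$. It is then always $\delta$-accurate, and it is unchanged on the event above.
\end{proof}

\end{document}
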